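# Fast Simple Regret Rates for Max-value Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jegelka (2017) bounded the simple regret of max-value entropy search (MES) when one maximum value per round is drawn from the prior. Their bound suggests the rate $\sqrt{\rho_T/T}$, where $\rho_T$ is the maximum information gain, but it contains a factor that keeps it from tending to zero. We prove that the same algorithm attains this rate up to a logarithm, with any fixed number of samples, and that for common kernels it is much faster. For the squared exponential kernel its simple regret is $\tilde O(1/T)$ in every dimension, whereas the best published bound for a variant of MES is $\tilde O(T^{-1/2})$. The same rate holds for the inference regret, where it is optimal and cannot be reached by one-sample MES with posterior samples. For Matérn kernels we obtain exponents of at least $1/3$ in every dimension, and larger ones with other samplers.

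## 1 Introduction

Bayesian optimization places a Gaussian process (GP) prior on an unknown function and chooses each query by maximizing an acquisition function. Max-value entropy search (Wang and Jegelka, 2017) is a widely used choice. It draws $K$ guesses of the maximum value and scores a point by an approximation of the information it carries about that value.

Theorem 3.2 of Wang and Jegelka treats $K=1$, with the guess drawn from the prior law of the maximum. It asserts that, with high probability, the simple regret after $T'=\Omega(T\log T)$ rounds satisfies
$$
r_{T'}\le \sqrt{C_\sigma\rho_T/T}\,(V+\zeta_T). \tag{1}
$$
Here $C_\sigma$ is a constant and $\zeta_T$ is logarithmic. The factor $V$ (their $\nu_{t^*}$) is a data-dependent distance between a guess and the posterior mean, measured in posterior standard deviations. It grows as the posterior contracts, and Appendix C.1 shows that for standard kernels it cancels the decay in (1).

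Takeno et al. (2022) pointed out problems in the proof of (1). Takeno et al. (2024) then proved the expected rate $\sqrt{\rho_T\log T/T}$ for one sample from the *posterior*. To our knowledge this is the best published guarantee for MES, and none covers $K>1$ (see Takeno, 2026). For GP-UCB and related methods with smooth kernels, recent cumulative regret bounds give simple regret $\tilde O(T^{-1/2})$ (Iwazaki, 2025; Takeno and Iwazaki, 2026; Zheng, 2026).

We return to the algorithm in (1) and analyze it differently. Guesses above the true maximum make MES reduce the posterior variance, most strongly near the maximizer. Guesses just below the maximum of the posterior mean make MES query a near-maximizer of that mean. For smooth kernels, the regret of such a query is controlled by the *square* of the gradient error.

The paper contains four results: (1) an explicit bound for general kernels and every $K$, free of $V$; (2) polynomially faster rates for the same algorithm under squared exponential (SE) and Matérn kernels, which are the main result; (3) lower bounds on inference regret that calibrate these rates; and (4) bounds for two samplers that adapt to the data, including the Gumbel sampler of Wang and Jegelka. The table lists the exponents $\kappa$ in $r_T=\tilde O(T^{-\kappa})$, where $\tilde O$ hides powers of $\log T$.

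| Method | SE | Matérn, $\nu>2$ | Matérn, $\nu\le2$ |
|---|---|---|---|
| MES, one posterior sample (earlier work) | $\frac12$ | $\frac{\nu}{2\nu+d}$ | $\frac{\nu}{2\nu+d}$ if $\nu>1$ |
| UCB methods (earlier work) | $\frac12$ | $\frac12$ | $\frac{\nu}{2\nu+d}$ |
| **MES, prior samples (Theorem 3.3)** | $1$ | $\min\{\frac{2\nu-2}{2\nu+\min(d,2)},\frac{6\nu+d}{6\nu+3d}\}$ | $\max\{\frac13,\frac{\nu}{2\nu+d}\}$ |
| MES, Gumbel samples (Theorem 4.1) | $\frac12$ | $\frac12$ | $\frac12$ |
| MES, multiscale samples (Theorem 4.2) | $1$ | $\min\{1-\frac1\nu,\frac12+\frac{\nu}{2\nu+d}\}$ | $\frac12$ |

## 2 Background

### 2.1 Gaussian Processes

Let $X\subset\mathbb R^d$ be compact. Let $f\sim GP(\mu_0,k)$ have continuous paths, with $0<k(x,x)\le1$. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Write $\mathcal F_t$ for the history after $t$ rounds and $\mu_t,\sigma_t$ for the posterior mean and standard deviation. Set
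$$
\mu_t^*=\max_X\mu_t,\qquad \bar\sigma_t=\max_X\sigma_t,\qquad e_t=f-\mu_t .
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Given $\mathcal F_t$, the error $e_t$ is centered Gaussian with covariance
$$
\langle k(x,\cdot),A_t^{-1}k(x',\cdot)\rangle_{\mathcal H},\qquad A_t=I+\sigma^{-2}\sum_{s\le t}k(x_s,\cdot)\otimes k(x_s,\cdot). \tag{2}
$$
Hence the posterior variance of every linear functional is nonincreasing in $t$, and $\sigma_t^2(x)\ge k(x,x)\sigma^2/(\sigma^2+t)$.

The maximum information gain $\rho_T$ is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points. Srinivas et al. (2010) showed that
$$
\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_\sigma\rho_T,\qquad C_\sigma=2/\log(1+\sigma^{-2}). \tag{3}
$$
With $N_r$ the size of a smallest $r$-net in $X$, define
$$
W(s)=\inf_{r>0}\Big\{s\sqrt{2\log(2N_r)}+\mathbb E\sup_{|x-x'|\le r}|e_0(x)-e_0(x')|\Big\}.
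$$
For finite $X$, $W(s)\le s\sqrt{2\log(2|X|)}$. For Hölder continuous $k$, Dudley's bound gives $W(s)=O(s\sqrt{\log(1/s)})$ as $s\to0$.

In the **standard setting**, $X=[0,1]^d$, $\mu_0=0$, and $k$ is an SE or Matérn kernel with $k(x,x)=1$ and fixed length scales. The Matérn kernel of smoothness $\nu>0$ has spectral density of order $(1+|\omega|^2)^{-\nu-d/2}$. The **smooth case** is SE or $\nu>2$, in which paths are almost surely $C^2$. It is known that $\rho_T=O(\log^{d+1}T)$ for SE (Srinivas et al., 2010) and $\rho_T=\tilde O(T^{d/(2\nu+d)})$ for Matérn (Iwazaki, 2025; Janz et al., 2026).

### 2.2 Evaluation Criteria

Let $x_*$ maximize $f$. Put $f_*=f(x_*)$, $\Delta(x)=f_*-f(x)$ and $\operatorname{osc}f=\max_X\Delta$. Following Wang and Jegelka, we use the *simple regret* $r_T=\min_{t\le T}\Delta(x_t)$ and the *inference regret* $R_T=\Delta(\tilde x_T)$, where $\tilde x_T$ maximizes $\mu_T$.

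## 3 Max-value Entropy Search

Let $\psi$ and $\Psi$ be the standard normal density and distribution function. In round $t$, define
$$
\gamma_z(x)=\frac{z-\mu_{t-1}(x)}{\sigma_{t-1}(x)},\qquad g(u)=\frac{u\psi(u)}{2\Psi(u)}-\log\Psi(u).
$$
MES draws $z_{t,1},\dots,z_{t,K}$ independently from a law determined by $\mathcal F_{t-1}$, using fresh randomness. It then queries
$$
x_t\in\arg\max_{x\in X}\ \frac1K\sum_{i=1}^K g(\gamma_{z_{t,i}}(x)),
$$
with any measurable tie-breaking. We write $m_t=\min_i z_{t,i}$.

### 3.1 Sampling from the Prior

As in (1), *prior samples* have the distribution function $F(z)=\mathbb P(f_*\le z)$. The original theorem depends on $f$ through $w=F(f_*)$. In its place we use the largest $\lambda=\lambda(f_*)\in(0,1]$ such that
$$
F(y')-F(y)\ge\lambda(y'-y)\quad\text{whenever } f_*-\lambda\le y\le y'\le f_*+2. \tag{4}
$$
Lemma B.1 shows that $\lambda$ exists almost surely.

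### 3.2 Relation to the One-Sample Rule

Wang and Jegelka observed that for $K=1$, MES minimizes $\gamma_{m_t}$. Two approximate versions of this fact hold for every $K$.

**Lemma 3.1.** *Let $c_K=2\sqrt{\log(24K)}$. The following hold in every round, whatever the samples.*

*(a) For all $x\in X$, $\gamma_{m_t}(x_t)\le\max\{\gamma_{m_t}(x),0\}+c_K$.*

*(b) Let $0<\tau\le1$ and $v=2\sqrt{\log(150K/\tau)}$. If $m_t\le\mu_{t-1}^*$ and every other sample is at least $\mu_{t-1}^*+v\bar\sigma_{t-1}$, then $\mu_{t-1}(x_t)\ge m_t-\tau$.*

*Proof.* With $\ell=\psi/\Psi$, differentiation gives $-g'(u)=\frac12\ell(u)(1+u^2+u\ell(u))$. This is positive, since $\ell(u)<|u|+1/|u|$ for $u<0$ by Mills' inequality. So $g$ decreases strictly to $g(\infty)=0$.

For $u\ge0$ we have $\psi\le\ell\le2\psi$ and $u\ell(u)\le\frac12$. Therefore
$$
\tfrac12(1+u^2)\psi(u)\le -g'(u)\le\tfrac32(1+u^2)\psi(u).
$$
For $u,c\ge0$ this gives $g'(u+c)/g'(u)\le6(1+c^2)e^{-c^2/2}\le24e^{-c^2/4}$. Integrating,
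$$
g(u+c)\le24e^{-c^2/4}g(u). \tag{5}
$$

For (a), put $u=\max\{\gamma_{m_t}(x),0\}$. The smallest sample contributes the largest term to the acquisition function. Hence $Kg(\gamma_{m_t}(x_t))\ge g(u)\ge Kg(u+c_K)$, and (a) follows by monotonicity.

For (b), comparing $x_t$ with a maximizer of $\mu_{t-1}$ gives $g(0)\le g(\gamma_{m_t}(x_t))+Kg(v)$. By (5) and $g(0)=\log2$, we have $Kg(v)<\tau/9$. Since $-g'\ge\psi(1)/2>1/9$ on $[0,1]$, it follows that $\gamma_{m_t}(x_t)\le\tau$. Finally, $\sigma_{t-1}\le1$. ∎

### 3.3 Regret Bounds

The first theorem replaces (1) for general kernels. The remaining proofs are in Appendix C.

**Theorem 3.2 (General kernels).** *Run MES with $K\ge1$ prior samples. Given $T\ge1$ and $\delta\in(0,1)$, put $\zeta=\sqrt{2\log(6T/\delta)}$ and*
$$
s_T=2(2+\operatorname{osc}f)\sqrt{\frac{2C_\sigma\rho_T}{\lambda^KT}},\qquad
\varepsilon_T=2W(s_T)+(2\zeta+c_K)s_T+\frac{8\log(4/\delta)}{\lambda^KT}.
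$$
*With probability at least $1-\delta$, if $\varepsilon_T\le\lambda/2$ then $\max\{r_{2T},R_{2T}\}\le\varepsilon_T$.*

For Hölder kernels and fixed $f,K,\delta$, this is $O(\sqrt{\rho_T\log T/T})$. The main theorem goes below that rate.

**Theorem 3.3 (Fast rates).** *In the standard setting, run MES with $K\ge1$ prior samples. Let*
$$
\kappa=\begin{cases}
1&\text{SE},\\[2pt]
\min\Big\{\dfrac{2\nu-2}{2\nu+\min(d,2)},\ \dfrac{6\nu+d}{6\nu+3d}\Big\}&\text{Matérn, }\nu>2,\\[8pt]
\max\Big\{\dfrac13,\ \dfrac{\nu}{2\nu+d}\Big\}&\text{Matérn, }\nu\le2.
\end{cases}
$$

*(a) There are a constant $c$ and an almost surely finite $\Lambda=\Lambda(f)$, both independent of $T$ and $\delta$, such that for every $T\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\max\{r_T,R_T\}\le\Lambda\,\log^c(T/\delta)\;T^{-\kappa}.
$$

*(b) In the smooth case with $K=1$,*
$$
\mathbb E\max\{r_T,R_T\}=\tilde O(T^{-\kappa'}),
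$$
*where $\kappa'=1$ for SE and $\kappa'=(2\nu-2)/(2\nu+d)$ for Matérn. The expectation includes the draw of $f$.*

Taking $\delta=T^{-2}$ in (a) gives the rate almost surely. The Matérn exponent exceeds the exponent $\nu/(2\nu+d)$ of $\sqrt{\rho_T/T}$ whenever $\nu>2$ or $d>\nu$. For example, with $\nu=5/2$ and $d=10$ it is $3/7$ instead of $1/6$. Part (b) has no path-dependent constant, so it compares directly with Takeno et al. (2024). Its exponent is larger than theirs throughout the smooth case.

### 3.4 Limits on Inference Regret

Let $S_T=\sum_{t\le T}\Delta(x_t)$, and read $1/\nu=0$ for SE.

**Proposition 3.4.** *In the smooth case there is an almost surely finite $\Lambda(f)$ with the following property. Take any query strategy, any $\mathcal F_T$-measurable $\tilde x\in X$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, if $x_*$ is interior then*
$$
\Delta(\tilde x)\ge\frac{\delta^2}{\Lambda}\max\Big\{T^{-(1-1/\nu)},\ \frac1{\sqrt T+S_T}\Big\}.
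$$
*The maximizer is interior with positive probability.*

So the SE exponent in Theorem 3.3 is optimal for $R_T$.

The second term separates prior samples from posterior samples. For SE, MES with one posterior sample has $\mathbb ES_T=\tilde O(\sqrt T)$ (Takeno et al., 2024). By Markov's inequality and the proposition, its expected inference regret is at least $T^{-1/2}$ up to logarithms. With one prior sample it is $\tilde O(1/T)$.

## 4 MES with Adaptive Samplers

**Gumbel samples.** Wang and Jegelka's practical sampler uses a finite set $\hat X_t$ and the distribution function $\hat F_t(z)=\prod_{x\in\hat X_t}\Psi(\gamma_z(x))$. It draws from the Gumbel law with the same lower and upper quartiles as $\hat F_t$. We take $\hat X_t$ to be the grid of mesh $t^{-A}$.

**Theorem 4.1.** *In the standard setting, fix $K\ge1$ and a sufficiently large integer $A$. Then MES with Gumbel samples has $r_T=\tilde O(T^{-1/2})$ almost surely.*

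**Multiscale samples.** A prior sample lands within $u$ of $f_*$ with probability only of order $u$, which limits our Matérn exponents. To remove this loss, draw
$$
z_{t,i}=\mu_{t-1}^*\pm e^{Y},
$$
with a fair sign and an independent standard Cauchy variable $Y$. This sampler needs no grid, horizon or tuning parameter.

**Theorem 4.2.** *With multiscale samples, Theorem 3.3(a) holds with $\kappa=1$ for SE, with $\kappa=\frac12$ for $\nu\le2$, and with*
$$
\kappa=\min\Big\{1-\frac1\nu,\ \frac12+\frac{\nu}{2\nu+d}\Big\}\quad\text{for }\nu>2.
$$

For $\nu>2$ this exceeds $1/2$ in every dimension. By Proposition 3.4 it is optimal for $R_T$ when $d(\nu-2)\le4\nu$, which includes $\nu=5/2$ with $d\le20$.

## 5 Conclusion

The algorithm in Wang and Jegelka's regret theorem converges with any fixed number of samples, and for common kernels it converges polynomially faster than $\sqrt{\rho_T/T}$.

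Several questions remain. Our lower bounds concern $R_T$, and we claim no optimality for $r_T$. We do not know whether the Matérn exponents for prior samples are sharp. Our constants grow exponentially with $K$, and the grid in Theorem 4.1 is finer than those used in practice.

## Appendix A. Related Work

One-sample MES is probability of improvement (Kushner, 1964) with a random target, and coincides with EST (Wang et al., 2016) for that target. Jones (2001) recommended using targets at many scales, which is the idea behind our multiscale sampler. Reducing variance and then maximizing the posterior mean is the strategy of Vakili et al. (2021).

Quadratic growth of GP paths at the maximizer was used by de Freitas et al. (2012) and Scarlett (2018). Bounding information gain on small cells goes back to Janz et al. (2020), and Iwazaki (2025) localized it around the maximizer. Zheng (2026) bounds the expected number of near-optimal cells for smooth kernels, and Ota (2026) bounds the diameter of near-maximizer sets. Lemmas B.2 and C.3 are versions of these ideas. The steps specific to MES are Lemmas 3.1 and C.4 and the use of samples just below $\mu_{t-1}^*$.

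The exponent $1-1/\nu$, and its link to squared gradient error, are classical for smooth strongly convex functions (Polyak and Tsybakov, 1990). The conflict between cumulative and terminal regret appears in Bubeck et al. (2008) and Shamir (2013). Proposition 3.4 is a Bayesian counterpart of those results.

## Appendix B. The Maximum and the Near-Maximizers

We use three standard facts. Let $E\subset C(X)$ be Borel, let $\phi\in\mathcal H$ have unit norm, and let $v\ge0$. Note that $\|\phi\|_\infty\le1$.

- **Isoperimetry** (Borell, 1975). Adding to $E$ the $\mathcal H$-ball of radius $v$ raises $\Psi^{-1}(\mathbb P(f\in E))$ by at least $v$.
- **Shift inequality** (Kuelbs and Li, 1998). Translating $E$ by $\pm v\phi$ changes $\Psi^{-1}(\mathbb P(f\in E))$ by at most $v$.
- **Cameron–Martin formula** (Bogachev, 1998). A centered $f$ equals $Z\phi+f'$, with $Z$ standard normal and independent of $f'$. For nonnegative or integrable functionals, $\mathbb EN(f\pm v\phi)=\mathbb E[N(f)e^{\pm vZ-v^2/2}]$.

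**Lemma B.1.** *The variable $w=F(f_*)$ is uniform on $(0,1)$, and almost surely (4) holds for some $\lambda>0$. In the standard setting there is a constant $C$ such that, for all $y$ and all $v\ge0$,*
$$
v\le\Psi^{-1}(F(y+v))-\Psi^{-1}(F(y))\le Cv. \tag{6}
$$

*Proof.* The maximum of a continuous GP with positive variance on a compact set has no atoms (Ylvisaker, 1968). So $F$ is continuous and $w$ is uniform. Also $F<1$ everywhere.

Isoperimetry applied to $\{\max f\le y\}$ gives the left inequality of (6) for general kernels, wherever $F(y)>0$. Thus $F$ has slopes bounded below on every compact interval where it is positive. Since $F(f_*)>0$ almost surely, (4) follows.

In the standard setting $k>0$, so a multiple $\phi$ of $k(0,\cdot)$ satisfies $\phi\ge1$ on $X$. Subtracting $v\phi$ maps $\{\max f\le y+v\}$ into $\{\max f\le y\}$. The shift inequality then gives $F>0$ and the right inequality. ∎

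Now assume the standard setting. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. For a Matérn kernel and a fixed smooth compactly supported $\varphi$, the Fourier formula for the norm gives
$$
\|\varphi((\cdot-x)/h)\|_{\mathcal H}\le C_\varphi h^{-\nu},\qquad 0<h\le1. \tag{7}
$$

There are finitely many unit vectors $\phi_i\in\mathcal H$ such that
$$
|x-x'|\le C\max_i|\phi_i(x)-\phi_i(x')|\qquad(x,x'\in X). \tag{8}
$$
For Matérn, normalize the coordinate functions. For SE, take the kernel sections at the origin and at the $d$ standard basis vectors. These are bounded below on $X$, and each coordinate is an affine function of the logarithm of a ratio of two of them.

Define $D_i(v)=\max(f+v\phi_i)+\max(f-v\phi_i)-2f_*\ge0$. Evaluating one maximum at $x$ and the other at $x_*$ gives
$$
v|\phi_i(x)-\phi_i(x_*)|\le\Delta(x)+D_i(v). \tag{9}
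$$

**Lemma B.2.** *Let $b=\min(\nu,2)$, with $b=2$ for SE. There are a constant $c$ and an almost surely finite $\Lambda(f)$ such that:*

*(a) $|x-x_*|^2\le\Lambda\Delta(x)$ for all $x\in X$;*

*(b) for all $u>0$, the set $\{\Delta\le u\}$ is covered by $\Lambda\log^c(e+1/u)$ cubes of side $u^{1/b}$.*

*Proof.* (a) Write $f=Z\phi_i+f'$. The map $z\mapsto\max(z\phi_i+f')$ is convex, so it has a second-order expansion at almost every $z$. By independence it has one at $Z$ almost surely. Together with $D_i(v)\le2v$, this gives $D_i(v)\le\Lambda v^2$ for all $v\ge0$. Optimize $v$ in (9) and apply (8).

(b) For $b=2$ this follows from (a), so let $\nu<2$. For $j\ge1$ set $u=2^{-j}$ and $r=(u\sqrt j)^{1/\nu}\le1$. Cover $X$ by at most $(2/r)^d$ lattice cubes $Q$ of side $r$, with centers $x_Q$. Let $E_Q$ be the event that $Q$ meets $\{\Delta\le u\}$. Let $E_Q'$ be the event that all maximizers lie in $x_Q+(-r,r)^d$.

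Adding $\phi_Q=2u\chi((\cdot-x_Q)/r)$ maps $E_Q$ into $E_Q'$. By (7), $\|\phi_Q\|_{\mathcal H}\le C/\sqrt j$. The Cameron–Martin formula therefore gives, for a standard normal $Z$ and a constant $c_0>0$,
$$
\mathbb P(E_Q')\ge\mathbb E\big[1_{E_Q}e^{-\|\phi_Q\|_{\mathcal H}Z-\|\phi_Q\|_{\mathcal H}^2/2}\big]
\ge c_0\big(\mathbb P(E_Q)-\mathbb P(Z>\sqrt{2dj/\nu})\big).
$$
The last probability is at most $e^{-dj/\nu}\le r^d$. Also $\sum_Q\mathbb P(E_Q')\le2^d$. Hence the number $M_j$ of cubes meeting $\{\Delta\le2^{-j}\}$ has bounded expectation, and $\sum_jM_j/j^2<\infty$ almost surely.

Each cube is covered by $O(j^{d/(2\nu)})$ cubes of side $u^{1/\nu}$. This proves (b) for $u=2^{-j}$. Other values of $u$ cost a constant factor. ∎

## Appendix C. Regret Bounds

We repeatedly use the following form of Chernoff's inequality, conditionally on $f$.

**Hit bound.** Suppose that each of $n$ given rounds is a "hit" with probability at least $p$ given $(f,\mathcal F_{t-1})$, whenever some condition on $(f,\mathcal F_{t-1})$ holds. Then the probability that the condition holds in all $n$ rounds and there are fewer than $np/2$ hits is at most $e^{-np/8}$.

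### C.1 General kernels

*Proof of Theorem 3.2.* For any design, $e_0$ has the law of the posterior error plus an independent centered GP. Jensen's inequality and the Gaussian maximal inequality on a net thus give $\mathbb E[\|e_t\|_\infty\mid\mathcal F_t]\le W(\bar\sigma_t)$.

Let $x_t'$ maximize $\sigma_{t-1}$. By Gaussian concentration, the following hold outside an event of probability at most $(2T+1)e^{-\zeta^2/2}\le\delta/2$:
$$
-e_{t-1}(x_t)\le\zeta\sigma_{t-1}(x_t),\qquad e_{t-1}(x_t')\le\zeta\bar\sigma_{t-1}\qquad(t\le T),
$$
$$
\|e_t\|_\infty\le W(\bar\sigma_t)+\zeta\bar\sigma_t\qquad(T\le t\le2T).
$$
Assume these inequalities and $\varepsilon_T\le\lambda/2$, which is a condition on $f$ alone. Put $\eta=8\log(4/\delta)/(\lambda^KT)\le\lambda/2$.

By (4), each round has $m_t\in[f_*+1,f_*+2]$ with probability at least $\lambda^K$. Except with probability $\delta/4$, at least $\lambda^KT/2$ of the first $T$ rounds do. By (3), one of them has $\sigma_{t-1}(x_t)\le s:=\sqrt{2C_\sigma\rho_T/(\lambda^KT)}$. In that round, Lemma 3.1(a) with $x=x_t'$ gives
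$$
\frac1s-\zeta\le\gamma_{m_t}(x_t)\le\frac{2+\operatorname{osc}f}{\bar\sigma_{t-1}}+\zeta+c_K.
$$
Since $(2\zeta+c_K)s\le\frac12$, we get $\bar\sigma_T\le s_T$. Hence $\|e_t\|_\infty\le W(s_T)+\zeta s_T\le\lambda/4$ for $T\le t\le2T$. In particular $R_{2T}\le2\|e_{2T}\|_\infty\le\varepsilon_T$.

Now consider the rounds $T<t\le2T$. Whenever $|\mu_{t-1}^*-f_*|\le\lambda/2$, with probability at least $\lambda^K\eta$ the first sample lies in $[\mu_{t-1}^*-\eta,\mu_{t-1}^*]$ and the others lie in $[f_*+1,f_*+2]$. Except with probability $\delta/4$, this happens at least once. In that round, Lemma 3.1(a) with $x$ a maximizer of $\mu_{t-1}$ gives $\mu_{t-1}(x_t)\ge\mu_{t-1}^*-\eta-c_Ks_T$. Therefore
$$
\Delta(x_t)\le2\|e_{t-1}\|_\infty+\eta+c_Ks_T\le\varepsilon_T.\qquad∎
$$

**Why (1) does not tend to zero.** The factor $V$ is the largest value of $\min_x\gamma_{m_t}(x)$ over rounds with $m_t>f_*$. Take $K=1$ in the standard setting, and note that $T'\ge2T$ for large $T$. With probability tending to one, the estimates above hold and some round in $(T,2T]$ has $m_t\ge f_*+1$. That round gives $V\ge1/(2s_T)$. The right side of (1) is then at least $\sqrt\lambda/(6(2+\operatorname{osc}f))$, which does not depend on $T$.

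### C.2 Lemmas for the standard setting

Fix $T\ge3$ and $\delta\in(0,1)$. Put $L=\log(T/\delta)$ and $T_1=\lfloor T/2\rfloor$. Constants $C,c$ may change between occurrences and depend only on $d,k,\sigma,K$ and the sampler. We write $P\lesssim P'$ if $P\le\Lambda L^cP'$, where $\Lambda$ is almost surely finite and depends only on these parameters and $f$.

**Lemma C.1 (Taylor remainders).** *Expand $f$ in mean square to degree $n$ about any point. At distance at most $h\le1$, the standard deviation of the remainder is at most*

- *$Ch^\nu\sqrt{\log(e/h)}$ for Matérn, with $n=\lceil\nu\rceil-1$;*
- *$(Ch)^{n+1}/\sqrt{(n+1)!}$ for SE, with any $n$.*

*The same bounds hold for $e_t$ given $\mathcal F_t$.*

*Proof.* The degree-$n$ Taylor remainder of $e^{iy}$ has modulus at most $\min\{|y|^{n+1}/(n+1)!,\,2|y|^n\}$. Integrate its square against the spectral density, using $|y|\le h|\omega|$. For Matérn we have $n<\nu\le n+1$, and the integral is at most
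$$
Ch^{2n+2}\Big(1+\int_1^{1/h}r^{2n+1-2\nu}dr\Big)+Ch^{2n}\int_{1/h}^\infty r^{2n-1-2\nu}dr\le Ch^{2\nu}\log(e/h).
$$
For SE, the spectral moment of order $2m$ is at most $C^mm!$. Conditioning can only reduce variances. ∎

**Lemma C.2 (Confidence event).** *There is $\beta=C\sqrt L\ge1$ such that, for any query strategy, the following hold on an event $\mathcal E$ of probability at least $1-\delta/2$, for all $0\le t\le T$ and $x\in X$.*

*(a) $|e_t(x)|\le\beta\sigma_t(x)$.*

*(b) For SE, $|\nabla e_t(x)|\lesssim\bar\sigma_t$.*

*(c) For $\nu>2$, let $I\subset X$ be a segment starting at $x$, parallel to axis $i$, of length $h\in[1/T,1/2]$. Then*
$$
|\partial_ie_t(x)|\lesssim h^{-1}\max_I\sigma_t+h^{\nu-1}.
$$

*The constants depend neither on $f$ nor on the strategy.*

*Proof.* Condition on $\mathcal F_t$. Let $Y$ be $e_t$ or, in the smooth case, $\partial_ie_t$. Its increments have standard deviation at most $C|x-x'|^\alpha$ for some $\alpha>0$, because this holds under the prior.

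Take a grid of mesh $T^{-2/\alpha}$. A union bound gives $|Y|\le C\sqrt L\,\mathrm{sd}(Y)$ at all grid points. Dudley's bound and Gaussian concentration bound the oscillation of $Y$ on every cell by $C\sqrt L\,T^{-2}$. Within a cell, $\mathrm{sd}(Y)$ varies by at most $CT^{-2}$. So with probability at least $1-\delta/2$,
$$
|Y(x)|\le C\sqrt L\,\big(\mathrm{sd}(Y(x))+T^{-2}\big)
$$
for all $t$, $x$ and choices of $Y$. Since $\sigma_t\ge cT^{-1/2}$, (a) follows.

Markov's polynomial inequality states that $|P'|\le(2n^2/h)\max|P|$ for a polynomial of degree $n$ on an interval of length $h$. It extends to Hilbert-valued polynomials by taking inner products. Apply it in conditional $L^2$ to the Taylor polynomial of $e_t$ along $I$. With $\tau$ the remainder bound of Lemma C.1,
$$
\mathrm{sd}(\partial_ie_t(x))\le\frac{2n^2}{h}\Big(\max_I\sigma_t+\tau\Big).
$$
This gives (c). For (b), take $h=1/2$ and $n=O(\log T)$ such that $\tau\le1/T$. ∎

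**Lemma C.3 (Counting).** *For a Matérn kernel, let $u,s\ge T^{-3}$. For any query sequence,*
$$
\#\{t\le T:\Delta(x_t)\le u,\ \sigma_{t-1}(x_t)\ge s\}\lesssim s^{-2}\max\{1,u^{1/b}s^{-1/\nu}\}^d.
$$
*For SE the same holds with $\nu=b=2$.*

*Proof.* We may assume $s\le1$. Put $c_0=\log(1+\sigma^{-2})$ and $h=c(s/\sqrt L)^{1/\nu}$. For small $c$, the remainder bound $\tau$ of Lemma C.1 satisfies $\tau\le1$ and $2\tau^2/\sigma^2\le c_0s^2/2$. For SE we use degree one.

By Lemma B.2(b), $\{\Delta\le u\}$ is covered by $\lesssim\max\{1,u^{1/b}s^{-1/\nu}\}^d$ cubes of diameter $h$. Suppose $N$ counted queries lie in one cube. Their Gram matrix satisfies $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$, where $\mathbf K_1$ is the covariance of the Taylor polynomial and $\mathbf K_2$ that of the remainder. Here $\mathbf K_1$ has bounded rank and trace at most $4T$, and $\operatorname{tr}\mathbf K_2\le N\tau^2$.

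Omitting the other observations only increases posterior variances. The chain rule for determinants therefore gives
$$
Nc_0s^2\le N\log(1+s^2/\sigma^2)\le\log\det(I+\sigma^{-2}\mathbf K)\le C\log(1+8T/\sigma^2)+Nc_0s^2/2.
$$
So $N\lesssim s^{-2}$. ∎

**Sampling probabilities.** Set $a=1$ for prior samples and $a=0$ for multiscale samples. Given $(f,\mathcal F_{t-1})$, both samplers have the following two properties.

- **(S1)** If $u\in[1/T,1]$ and $|\mu_{t-1}^*-f_*|\le\beta u$, then $m_t-f_*\in[u/2,u]$ with probability $\gtrsim u^a$.
- **(S2)** If $\eta\le\lambda/2$ and $|\mu_{t-1}^*-f_*|\le\lambda/2$, then with probability $\gtrsim\eta$ one sample lies in $[\mu_{t-1}^*-\eta,\mu_{t-1}^*]$ and all others are at least $f_*+1$.

To see this, place the first sample in the required interval and the others in $[f_*+1,f_*+2]$. For prior samples, apply (4). For multiscale samples, the density at distance $r$ from $\mu_{t-1}^*$ is $1/(2\pi r(1+\log^2r))$, which decreases in $r$. The interval in (S1) lies within distance $(\beta+1)u$, the interval in (S2) within distance $1$, and $[f_*+1,f_*+2]$ within distance $\beta+2$.

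The next lemma is the core of the argument. Samples far above $f_*$ reduce the variance at poor points. This confines the queries made with lower samples to a small near-optimal set, where Lemma C.3 applies.

**Lemma C.4 (Variance profile).** *Use prior or multiscale samples, and put $B=2\beta+c_K$. There is $T_0=T/(\Lambda L^c)\le T$ with the following property. Let $\epsilon\in[1/T,1]$ and $\Gamma\in[1,T]$, possibly depending on $f$. For Matérn, assume*
$$
(\Gamma/u)^2\max\{1,u^{1/b}(\Gamma/u)^{1/\nu}\}^d\le u^aT_0\quad\text{for }u=\epsilon\text{ and }u=1. \tag{10}
$$
*For SE, assume $\epsilon=1$ and $\Gamma^2\le T_0$. Then on $\mathcal E$, outside an event of probability $\delta/4$, for all $x\in X$ and $T_1\le t\le T$,*
$$
\sigma_t(x)\le\frac{\epsilon+\Delta(x)}{B\Gamma},\qquad |e_t(x)|\le\frac{\epsilon+\Delta(x)}{2\Gamma}. \tag{11}
$$

*Proof.* The logarithm of the ratio of the left side of (10) to the right side is convex in $\log u$. So (10) holds on all of $[\epsilon,1]$. For both kernels, $u^aT_0\ge1$ on this interval. In particular $T\ge\Lambda L^c$, where $\Lambda$ and $c$ will be chosen large.

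Put $J=\lceil\log_2T\rceil$, and for $0\le j\le J$ let
$$
u_j=\epsilon^{j/J},\qquad \Gamma_j=B\Gamma\,(1+2(J-j)).
$$
Then $u_{j-1}\le2u_j$. Split the first $T_1$ rounds into consecutive blocks $0,\dots,J$, each of length at least $T/(4J+4)$. We show by induction that, at the end of block $j$,
$$
\sigma_t(x)\le(u_j+\Delta(x))/\Gamma_j\quad\text{for all }x. \tag{$P_j$}
$$
Once true, $(P_j)$ remains true. Both parts of (11) follow from $(P_J)$.

Assume that $(P_{j-1})$ holds at the start of block $j$, with no assumption if $j=0$. Suppose $(P_j)$ fails at the end of the block, and hence throughout it. Call a round of the block a hit if $m_t-f_*\in[u_j/2,u_j]$.

*There are few hits.* In a hit, a point $x$ violating $(P_j)$ has $\gamma_{m_t}(x)\le\Gamma_j+\beta$. Lemma 3.1(a) and Lemma C.2(a) then give
$$
u_j/2+\Delta(x_t)\le(\Gamma_j+B)\,\sigma_{t-1}(x_t). \tag{12}
$$
Thus $\sigma_{t-1}(x_t)\ge u_j/(4\Gamma_j)$. This threshold is at least $T^{-3}$ and is $\gtrsim u_j/\Gamma$.

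For $j\ge1$, inserting $(P_{j-1})$ into (12) yields
$$
(\Gamma_{j-1}-\Gamma_j-B)\,\Delta(x_t)\le2u_j(\Gamma_j+B).
$$
The coefficient on the left is at least $B\Gamma$, so $\Delta(x_t)\le2(2J+1)u_j$. For $j=0$ we have $\Delta(x_t)\le\operatorname{osc}f\lesssim u_0$. By Lemma C.3 and (10), the number of hits is $\lesssim u_j^aT_0$. For SE the same bound follows from (3) and $\rho_T\lesssim1$.

*There are many hits.* Throughout the block, $|\mu_{t-1}^*-f_*|\le\beta u_j$. For $j=0$ this follows from Lemma C.2(a). For $j\ge1$ it follows from $|e_{t-1}|\le u_j+\Delta/2$, a consequence of $(P_{j-1})$.

By (S1), the hit bound applies with $np\gtrsim u_j^aT$. None of the hidden factors depends on $T_0$, $\epsilon$ or $\Gamma$. Since $u_j^aT_0\ge1$, we can choose $\Lambda$ and $c$ so that $np/2$ exceeds the upper bound on the number of hits and $e^{-np/8}\le\delta/(4J+4)$. Outside an event of this probability, we have a contradiction. A union bound over the blocks finishes the proof. ∎

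### C.3 Proofs of Theorems 3.3(a) and 4.2

Both regrets are at most $\operatorname{osc}f$, so the claims are trivial when $T\lesssim1$. We may therefore assume that $T_0$ exceeds any fixed quantity of the form $\Lambda L^c$. Put
$$
v=2\sqrt{\log(150KT)},\qquad \Gamma_*=(1+\operatorname{osc}f)(\lambda^{-1}+2v)\lesssim1,
$$
and, for $\nu>2$,
$$
\theta=\min\Big\{\frac{\nu}{2\nu+d},\ \frac{\nu-2}{2\nu+2a}\Big\}.
$$
We apply Lemma C.4 with one of the following choices. For Matérn, we take whichever applicable row gives the larger exponent.

| Choice | $\Gamma$ | $\epsilon$ |
|---|---|---|
| SE | $T_0^{1/2}$ | $1$ |
| Matérn, global | $T_0^{\nu/(2\nu+d)}$ | $1$ |
| Matérn, local, $\nu\le2$ | $\Gamma_*$ | $(\Gamma^{2+d/\nu}/T_0)^{1/(2+a)}$ |
| Matérn, local, $\nu>2$ | $T_0^\theta$ | $(\Gamma^2/T_0)^{1/(2+a)}$ |

If $u=1$ or $\nu\le2$, condition (10) reads $\Gamma^{2+d/\nu}\le u^{2+a}T_0$, and the Matérn rows satisfy it. In the last row, $\theta\le(\nu-2)/(2\nu+2a)$ is equivalent to
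$$
\Gamma\,\epsilon^{(\nu-2)/2}\le1. \tag{13}
$$
So at $u=\epsilon$ the maximum in (10) equals $1$, and (10) holds with equality. In every row we may assume $\Gamma\ge\Gamma_*$.

**Step 1: MES queries a near-maximizer of the posterior mean.** For $T_1\le t\le T$, (11) gives $\|e_t\|_\infty\le\lambda/2$ and $v\bar\sigma_t\le1/2$. Choose $\eta\lesssim1/T$ so that, by the hit bound, the event in (S2) occurs in some round after $T_1$, except with probability $\delta/4$. Lemma 3.1(b) applies to that round with $\tau=1/T$.

Both that query and $\tilde x_T$ are therefore points $x$ with $\mu_t(x)\ge\mu_t^*-\eta'$ for some $t\in[T_1,T]$, where $\eta'=\eta+1/T\lesssim1/T$. Every such point satisfies
$$
\Delta(x)\le\eta'+|e_t(x)-e_t(x_*)|. \tag{14}
$$
The total failure probability is at most $\delta$. It remains to bound $\Delta(x)$ using (14).

**Step 2: $\nu\le2$.** By (11) and (14), $\Delta(x)\le2\eta'+2\epsilon/\Gamma$. The global row gives the exponent $\nu/(2\nu+d)$. The local row gives $1/(2+a)$.

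**Step 3: the smooth case with $\epsilon=1$.** Here $\bar\sigma_t\lesssim1/\Gamma$. Lemma C.2 gives $\|\nabla e_t\|_\infty\lesssim G$, where $G=1/\Gamma$ for SE. For Matérn, take $h=\Gamma^{-1/\nu}/2$ to get $G=\Gamma^{-(1-1/\nu)}$.

By (14) and Lemma B.2(a), $\Delta(x)\lesssim\eta'+G\sqrt{\Delta(x)}$. Hence $\Delta(x)\lesssim\eta'+G^2$. The exponents are $1$ for SE and $(2\nu-2)/(2\nu+d)$ for Matérn.

**Step 4: the local choice for $\nu>2$.** Put $h=\sqrt\epsilon/2$ and $r=|x-x_*|$. We claim that
$$
|e_t(x)-e_t(x_*)|\lesssim(\Delta(x)+hr)/\Gamma. \tag{15}
$$
For $r\ge h$ this follows from (11), since $\epsilon\le4hr$.

Suppose $r<h$, and put $q_i=|\partial_if(x_*)|$. These numbers need not vanish, because $x_*$ may lie on the boundary. On a cube, first-order optimality holds in each coordinate separately. Taylor's theorem therefore gives, with a constant depending on $f$,
$$
\Delta(y)=\sum_iq_i|y_i-x_{*,i}|+O(|y-x_*|^2)\qquad(y\in X).
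$$
By Lemma B.2(a), $S:=\sum_iq_i|x_i-x_{*,i}|\lesssim\Delta(x)$.

Let $y$ lie on the segment from $x_*$ to $x$. Since $h\le1/2$, there is a segment $I\subset X$ of length $h$ starting at $y$ and parallel to axis $i$. On $I$ we have $\epsilon+\Delta\lesssim S+q_ih+h^2$. Also $h^{\nu-1}\le h/\Gamma$ by (13). Lemma C.2(c) and (11) give
$$
|\partial_ie_t(y)|\lesssim(S/h+q_i+h)/\Gamma.
$$
Multiply by $|x_i-x_{*,i}|\le r<h$, sum over $i$, and integrate along the segment. This proves (15).

Since $\theta>0$, we may assume that $\Gamma$ is at least twice the factor hidden in (15). Then (14) and Lemma B.2(a) give $\Delta(x)\lesssim\eta'+(h/\Gamma)\sqrt{\Delta(x)}$. Hence $\Delta(x)\lesssim\eta'+\epsilon/\Gamma^2$, and the exponent is
$$
\frac{1+2(1+a)\theta}{2+a}=
\begin{cases}
\min\big\{\frac{\nu-1}{\nu+1},\frac{6\nu+d}{6\nu+3d}\big\}&a=1,\\[3pt]
\min\big\{1-\frac1\nu,\frac12+\frac\nu{2\nu+d}\big\}&a=0.
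\end{cases}
$$
For prior samples with $\nu>2$, use Step 3 if $d=1$ and Step 4 otherwise. Together, Steps 2–4 give all the stated exponents. ∎

### C.4 Proof of Theorem 3.3(b)

In this subsection $T$ is large, $\delta=T^{-2}$, and the factors hidden in $\lesssim$ are deterministic. Put $p=1-w$, $\xi=\Psi^{-1}(w)$ and $\tau=L^{-1/2}$. Then $p$ is uniform and $\xi$ is standard normal.

By Cauchy–Schwarz, events of probability $O(T^{-2})$ contribute $O(1/T)$ to the expected regret. We discard such events as they arise. In particular, we assume $\mathcal E$, $\|f\|_\infty\le C\sqrt L$, $p\ge T^{-2}$ and $|\xi|\le2\sqrt L$. Both regrets are then $\lesssim1$.

**Variance.** By (6), given $f$, a sample exceeds $f_*+\tau$ with probability at least $1-\Psi(\xi+C\tau)\ge cp$. It exceeds a suitable $C\sqrt L$ with probability at most $T^{-3}$. If $pT\ge CL$, the hit bound gives at least $cpT$ rounds $t\le T_1$ with $f_*+\tau\le m_t\le C\sqrt L$.

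By (3), one of these rounds has $\sigma_{t-1}^2(x_t)\le C\rho_T/(pT)$. For that round, Lemma 3.1(a) with $x$ a maximizer of $\sigma_{t-1}$ gives
$$
\frac{\tau}{\sigma_{t-1}(x_t)}\le\frac{C\sqrt L}{\bar\sigma_{t-1}}+B\lesssim\frac1{\bar\sigma_{t-1}}.
$$
Hence $\bar\sigma_t^2\lesssim\rho_T/(pT)$ for $t\ge T_1$. This is trivially true if $pT<CL$. Lemma C.2, with $h=T^{-1/(2\nu+d)}/2$ for Matérn, now yields
$$
\|\nabla e_t\|_\infty^2\lesssim T^{-\kappa'}/p\qquad(T_1\le t\le T). \tag{16}
$$

**A near-maximizer is queried.** For these $t$ we have $\|e_t\|_\infty\le\tau$ unless $p\lesssim\rho_T/T$. That exception contributes $\lesssim\rho_T/T\lesssim T^{-\kappa'}$ to the expectation.

By (6), $F$ has slope at least $c\psi(\xi)$ on $[f_*-2\tau,f_*+\tau]$. Put $\eta=CL/(\psi(\xi)T)$. If $\eta>\tau$, both regrets are $\lesssim\eta$. Otherwise, by the hit bound, some round after $T_1$ has $m_t\in[\mu_{t-1}^*-\eta,\mu_{t-1}^*]$. Since $K=1$, its query minimizes $\gamma_{m_t}$ and so satisfies $\mu_{t-1}(x_t)\ge m_t$. Thus (14) holds with $\eta'=\eta$ for this query and for $\tilde x_T$. The density of $\xi$ cancels in the expectation, giving
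$$
\mathbb E[\eta;\,|\xi|\le2\sqrt L]\lesssim1/T.
$$

**Averaging over the shape of the peak.** Let $q\in[T^{-2},1]$ be a power of $1/2$. On $\{q/2<p\le q\}$, combine (14), (16) and (8). For a deterministic $v_q$ with $v_q^2\lesssim T^{-\kappa'}/q$, they give
$$
\Delta(x)\le\eta+\tfrac12v_q\max_i|\phi_i(x)-\phi_i(x_*)|.
$$
By (9), $\Delta(x)\le2\eta+\sum_iD_i(v_q)$. If $v_q>\tau$, then $q\lesssim T^{-\kappa'}$, so this range of $p$ contributes $\lesssim T^{-\kappa'}$. There are $O(\log T)$ values of $q$. It therefore suffices to prove
$$
\mathbb E[D_i(v);\,p\le q]\lesssim v^2q\qquad(0\le v\le\tau). \tag{17}
$$

For $q=1$ set $N(f)=\max f$. For $q\le1/2$ set $N(f)=(\max f-y)_+$, where $y=F^{-1}(1-q)\ge0$. In both cases $N$ is convex, $|N(f)|\le\|f\|_\infty$, and $\mathbb P(N\ne0)\le q$.

The second difference $N(f+v\phi_i)+N(f-v\phi_i)-2N(f)$ is nonnegative, and on $\{p\le q\}$ it is at least $D_i(v)$. By the Cameron–Martin formula its expectation is
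$$
\mathbb E\big[N(f)(2e^{-v^2/2}\cosh(vZ)-2)\big]\le v^2\,\mathbb E\big[|N(f)|(1+Z^2)e^{v|Z|}\big].
$$
Where $\|f\|_\infty$ and $|Z|$ are at most $C\sqrt L$, the last integrand is $\lesssim1_{\{N\ne0\}}$. For large $C$, the complement contributes $O(T^{-2})$ to the last expectation, by Cauchy–Schwarz. This proves (17). ∎

### C.5 Proof of Theorem 4.1

Take $\delta=T^{-2}$, work on $\mathcal E$, and let $T/2<t\le T$.

The path $f$ is almost surely Hölder with a deterministic exponent $\alpha>0$, and $\sigma_{t-1}\ge cT^{-1/2}$. So for large $T$, every $x$ within $T^{-1/\alpha}$ of $x_*$ has $\Delta(x)\le\sigma_{t-1}(x)$, and hence $\gamma_{f_*}(x)\le1+\beta$. For $A>1/\alpha$, this ball contains at least $cT^{d(A-1/\alpha)}$ grid points. Moreover $\Psi(1+\beta)\le1-T^{-C}$, with $C$ independent of $A$. For large $A$ and $T$ it follows that $\hat F_t(f_*)<1/4$. So the lower quartile exceeds $f_*$.

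At the upper quartile $z$ we have $\sum_{x\in\hat X_t}(1-\Psi(\gamma_z(x)))\ge1/4$. So some grid point has $\gamma_z(x)\le\sqrt{2\log(4|\hat X_t|)}\lesssim1$.

Call a round a hit if all samples lie between the quartiles, which has probability $2^{-K}$. In a hit, Lemma 3.1(a) gives
$$
\Delta(x_t)\le m_t-f(x_t)\le(\gamma_{m_t}(x_t)+\beta)\sigma_{t-1}(x_t)\lesssim\sigma_{t-1}(x_t).
$$
Let $1/T\le u\le2\operatorname{osc}f$. By Lemma C.3 and $b\le\nu$, the number of hits with $\Delta(x_t)\in(u/2,u]$ is $\lesssim u^{-2}$. Summing over dyadic ranges, the number with $\Delta(x_t)>u$ is also $\lesssim u^{-2}$.

There are at least $2^{-K}T/4$ hits, except with probability exponentially small in $T$. Hence $r_T\lesssim T^{-1/2}$. The failure probabilities are summable in $T$, so Borel–Cantelli applies. ∎

### C.6 Proof of Proposition 3.4

Let $s^2$ be the posterior variance of $\partial_1f(\tilde x)$. By (2) and Cauchy–Schwarz, every $\phi\in\mathcal H$ with $\partial_1\phi(\tilde x)=1$ satisfies
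$$
s^{-2}\le\|\phi\|_{\mathcal H}^2+\sigma^{-2}\sum_{t\le T}\phi(x_t)^2.
$$

For Matérn, take $\phi(y)=(y-\tilde x)_1\,\chi((y-\tilde x)/h)$, where the subscript denotes the first coordinate. Its norm is at most $Ch^{1-\nu}$ by (7), and $|\phi(y)|\le\min\{h,|y-\tilde x|\}$. We use both $h=T^{-1/(2\nu)}$ and $h=1$.

For SE, take $\phi(y)=(y-\tilde x)_1\,k(y,\tilde x)$. This is a fixed multiple of a kernel derivative, so its norm is bounded. Also $|\phi(y)|\le\min\{1,|y-\tilde x|\}$.

In both cases, using Lemma B.2(a),
$$
s^{-2}\le CT^{1-1/\nu},\qquad
s^{-2}\le C+C\sum_t|x_t-\tilde x|^2\le\Lambda\big(1+S_T+T\Delta(\tilde x)\big).
$$

Given $\mathcal F_T$, the variable $\partial_1f(\tilde x)$ is Gaussian with variance $s^2$. So $|\partial_1f(\tilde x)|\ge\delta s$ with probability at least $1-\delta$. If $x_*$ is interior, then $\nabla f(x_*)=0$. Since $f\in C^2$, Lemma B.2(a) then gives $|\partial_1f(\tilde x)|^2\le\Lambda\Delta(\tilde x)$.

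Hence $\Delta(\tilde x)\ge\delta^2s^2/\Lambda$, which gives the first bound. The second follows by considering separately $\Delta(\tilde x)>T^{-1/2}$ and $\Delta(\tilde x)\le T^{-1/2}$, and enlarging $\Lambda$.

Finally, the kernel section at the center of the cube lies in $\mathcal H$, and so in the support of the prior. Every function uniformly close enough to it has only interior maximizers. ∎
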